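# Slow Rates and Arbitrary Limits for Variational Estimators in the Poisson Lognormal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson lognormal (PLN) model for multivariate counts is usually fitted by a mean-field Gaussian variational approximation. Batardière, Chiquet and Mariadassou (2024) derived Sandwich confidence intervals for this estimator. Their theory implicitly requires an invertible Hessian at its limit. We show that this requirement can fail in a correctly specified model with two equally frequent groups.

For every $k\ge1$ and every dimension $p\ge k+2$, we construct a model in which a true latent correlation and the limit of its estimate take any two prescribed values in $(-1,1)$, and the rate of convergence is exactly $n^{-1/(4k-2)}$. For $k\ge2$ the limit law is not Gaussian, and the 95% Sandwich interval covers the limit with asymptotic probability below 49%. With one more variable and a nonzero limiting correlation, a regression contrast inherits the slow rate, and its block-wise Sandwich interval has asymptotic coverage zero. For $p\ge5$, the block-wise approximation can also understate the variance by any factor when the Hessian is invertible. The examples have small latent variances, large counts and very different groups.

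## 1 Introduction

Tables of counts are the basic data of community ecology, metagenomics and single-cell transcriptomics. The PLN model (Aitchison and Ho, 1989) describes them through a latent Gaussian vector, whose mean carries the covariate effects and whose covariance carries the dependence. Its likelihood is intractable, so it is commonly fitted by maximizing an evidence lower bound (ELBO) over Gaussian distributions with independent coordinates (Chiquet et al., 2021).

Batardière et al. (2024), hereafter BCM, study the resulting estimator $\hat\theta$ as an M-estimator. They state that $\hat\theta$ converges to a maximizer $\bar\theta$ of the expected ELBO, and that $\sqrt n(\hat\theta-\bar\theta)$ is asymptotically normal with variance $C^{-1}DC^{-1}$. Three points are left open:

- their simulations suggest that $\bar\theta$ is the true parameter $\theta^\star$;
- the Hessian $C$ is inverted without being shown to be invertible;
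- their intervals use only the regression blocks of $C$ and $D$, an approximation supported by simulations.

We show that none of the three holds in general, already for a comparison of two equally frequent groups. Let $\rho$ be the correlation between the first two latent variables. Given $\rho^\star,\bar\rho\in(-1,1)$, $k\ge1$ and $p\ge k+2$, Theorem 1 gives a model with true correlation $\rho^\star$ in which

$$n^{1/(4k-2)}(\hat\rho-\bar\rho)\xrightarrow{d}\sigma W^{1/(2k-1)},\qquad W\sim\mathcal N(0,1),\quad \sigma>0 .$$

With three variables, a true correlation of $0.99$ can therefore be estimated as $-0.99$ in the limit. With $p\ge4$ variables, the estimate can be consistent and yet converge at rate $n^{-1/(4p-10)}$. Hence no polynomial rate is valid in all dimensions, although moment estimators are $\sqrt n$-consistent in the same models. Theorems 2 and 3 give the consequences for confidence intervals.

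The mechanism is specific to the mean-field bound, which penalizes posterior dependence. When the two groups measure different variables precisely, each additional variable adds to the objective a rational function of $\rho$ that we can choose. Partial fractions then let us shape the maximum.

These are worst-case results. The construction uses two small parameters that we do not quantify, and it does not contradict the simulations of BCM.

**Related works.** Westling and McCormick (2019) developed the M-estimation theory used by BCM, and gave an inconsistent variational estimator in an exponential-gamma mixture. Hall, Ormerod and Wand (2011) and Hall, Pham, Wand and Wang (2011) proved consistency and normality in a Poisson mixed model with growing clusters. Stoehr and Robin (2024) obtain consistent PLN estimators from a composite likelihood.

It is known that the variational gap acts as a penalty and biases estimates (Turner and Sahani, 2011). Balke et al. (2026) document large mean-field biases in linear Gaussian models, and note that flat directions amplify them. The log-determinant form of the Gaussian mean-field gap is studied by Margossian and Saul (2023).

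Slow rates at a degenerate optimum are known for singular likelihoods (Rotnitzky et al., 2000) and for Fréchet means (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). For Fréchet means, they are also known to produce large variances in nearby regular problems (Tran et al., 2021). Our passage from a flat maximum to a limit law is of this standard kind. Pham et al. (2026) find nonstandard variational limits in overfitted mixtures, where the model itself is singular. What is new here, to our knowledge, is that the variational approximation alone creates flat global maxima, of every even order and at a prescribed correlation, in a model that can be estimated at rate $\sqrt n$.

Section 2 defines the estimators. Section 3 reduces the ELBO to an explicit Gaussian criterion, Section 4 constructs the flat maximum, and Section 5 derives rates and coverage. Derivative computations are in the appendices.

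**Notations.** $\mathcal S^p_{++}$ is the set of positive definite matrices, and $\Omega=\Sigma^{-1}$. For positive definite matrices, put

$$\operatorname{kl}(\Gamma^\circ,\Gamma)=\operatorname{Tr}(\Gamma^{-1}\Gamma^\circ)-\log|\Gamma^{-1}\Gamma^\circ|-p,\qquad \operatorname{pen}(P)=\sum_j\log P_{jj}-\log|P| .$$

Both equal $\sum_i(\lambda_i-1-\log\lambda_i)\ge0$. The $\lambda_i$ are the eigenvalues of $\Gamma^{-1}\Gamma^\circ$ in the first case, and of $P$ rescaled to unit diagonal in the second. The letter $c$ denotes a positive constant that may change. Functions converge *smoothly* if they and all their derivatives converge locally uniformly.

We use the following consequence of the implicit function theorem.

**(P)** Suppose that, for each $t$ in a compact set, a smooth function of $(t,x)$ has a unique minimizer over a compact set of $x$, and that this minimizer is interior with positive definite Hessian. Along a smoothly convergent sequence of functions the same is eventually true, and the minimizers and minimal values converge smoothly in $t$.

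## 2 Preliminaries

### 2.1 Model

We observe $n$ independent copies of $(g,Y)$, where the group $g$ is uniform on $\{1,2\}$ and

$$Z\sim\mathcal N_p(0,\Sigma),\qquad Y_j\mid Z,g\ \sim\ \mathcal P\big(e^{B_{gj}+Z_j}\big)\quad\text{independently over } j .$$

This is the simulation design of BCM with two covariates and no offset. The parameter is $\theta=(B,\Sigma)\in\mathbb R^{2\times p}\times\mathcal S^p_{++}$. We follow a correlation and a log-fold change,

$$\rho(\theta)=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}},\qquad \Delta(\theta)=B_{21}-B_{11}.$$

The identities

$$\mathbb E[Y_j\mid g]=e^{B_{gj}+\Sigma_{jj}/2},\qquad \mathbb E[Y_jY_l-1_{j=l}Y_j\mid g]=e^{\Sigma_{jl}}\,\mathbb E[Y_j\mid g]\,\mathbb E[Y_l\mid g]$$

give a $\sqrt n$-consistent moment estimator at every $\theta^\star$.

### 2.2 Estimation by Variational Inference

For the variational distribution $\mathcal N_p(m,\operatorname{Diag}v)$, the ELBO of one observation is

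$$J=\sum_j\Big[Y_j(B_{gj}+m_j)-e^{B_{gj}+m_j+v_j/2}-\log Y_j!\Big]+\frac12\Big[\log|\Omega|-m^\top\Omega m-\sum_j(\Omega_{jj}v_j-\log v_j-1)\Big].$$

It is strictly concave in $(m,v)$ and attains its maximum, denoted $L(\theta;g,Y)$. Let $\bar L_n$ be the sample mean of $L$, and let $M$ be its expectation under $\theta^\star$. The variational estimator $\hat\theta$ is any measurable global maximizer of $\bar L_n$.

At a maximizer $\bar\theta$ of $M$, put $C=\nabla^2M$ and $D=\mathbb E[\nabla L\,\nabla L^\top]$. Let $\hat C,\hat D$ be their empirical versions at $\hat\theta$. The *full Sandwich* variance is $\hat C^{-1}\hat D\hat C^{-1}/n$. The *block-wise Sandwich* variance of BCM (their Section 4.4) is $\hat C_{BB}^{-1}\hat D_{BB}\hat C_{BB}^{-1}/n$.

**Remark.** We optimize $(m,v)$ without constraint, as in Proposition 3 of BCM and in their variance formulas. We do not treat the estimator obtained by imposing their bound (A2) on these parameters. Their compactness assumption (A1) may be imposed or not: our results are unchanged on any parameter set containing $\bar\theta$ in its interior.

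## 3 Gaussian Limit of the Profiled Objective

### 3.1 Rescaled objective function

Fix numbers $\nu_{gj}>0$ and a positive definite correlation matrix $\Sigma^\circ$. For $\tau\in(0,1]$, take as true parameter

$$B^\star_{gj}=\log(\nu_{gj}/\tau^2),\qquad \Sigma^\star=\tau^2\Sigma^\circ. \tag{1}$$

From now on a generic parameter is written $(B^\star+\tau\beta,\ \tau^2\Sigma)$, and the variational parameters are written $(\tau m,\tau^2v)$. This does not change $\rho$. Within a group we drop the index $g$ and set

$$N=\operatorname{Diag}\nu,\qquad \Gamma=\Sigma+N^{-1},\qquad\Gamma^\circ=\Sigma^\circ+N^{-1},\qquad U_j=(Y_je^{-B_j^\star}-1)/\tau .$$

Let $u=\beta+m+\tau v/2$ and $\chi_\tau(x)=(e^{\tau x}-1-\tau x)/\tau^2$, with $\chi_0(x)=x^2/2$. Up to an integrable function of the data alone, the ELBO is

$$J_\tau=\sum_j\nu_j\Big[U_j(\beta_j+m_j)-\chi_\tau(u_j)-\frac{v_j}2\Big]+\frac12\Big[\log|\Omega|-m^\top\Omega m-\sum_j(\Omega_{jj}v_j-\log v_j-1)\Big].$$

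Write $L_\tau=\max_{m,v}J_\tau$, and let $(m,v)$ now denote the maximizer. With $a_j=\nu_je^{\tau u_j}$, the first-order conditions and the envelope theorem give

$$(\Omega m)_j=\nu_j\big(U_j-\chi_\tau'(u_j)\big),\qquad 1/v_j=\Omega_{jj}+a_j, \tag{2}$$

$$\nabla_\beta L_\tau=\Omega m,\qquad \nabla_\Omega L_\tau=\tfrac12\big(\Sigma-mm^\top-\operatorname{Diag}v\big). \tag{3}$$

At $\tau=0$ we have $m=\Sigma\Gamma^{-1}(U-\beta)$ and $v_j=1/(\Omega_{jj}+\nu_j)$. Up to a function of $U$,

$$-2L_0=(U-\beta)^\top\Gamma^{-1}(U-\beta)+\log|\Gamma|+\operatorname{pen}(\Omega+N). \tag{4}$$

The next lemma is proved in Appendix A.

**Lemma 1.** *The following hold uniformly over correlation matrices $\Sigma^\circ$.*

1. *Every moment of $U$ is bounded over $\tau\in(0,1]$. As $\tau\to0$, $U\to\mathcal N_p(0,\Gamma^\circ)$ in distribution.*
2. *For each $\Lambda$, $\mathbb E\sup\{|L_\tau-L_0|:|\beta|\le\Lambda,\ \Sigma\preceq\Lambda I\}\to0$ as $\tau\to0$. Moreover, $(m,v)$ converges to its value at $\tau=0$, locally uniformly in $U$.*
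3. *$L_\tau$ is smooth and $\nabla^2_{\beta}L_\tau\prec0$. On compact parameter sets, $L_\tau$, $m$, $v$, $\chi_\tau(u_j)$ and all their derivatives in $(\beta,\Sigma)$ are bounded by polynomials in $|U|$, uniformly in $\tau$.*
4. *For all $(\beta,\Sigma)$, $\ L_\tau\le U^\top NU-\frac12\log\big(1+\sum_j\nu_j(1+\tau U_j)\Sigma_{jj}\big)$.*

### 3.2 Convergence of the objective and of its maximizers

Define

$$f_g(\Sigma)=\operatorname{kl}(\Gamma_g^\circ,\Gamma_g)+\operatorname{pen}(\Omega+N_g),\qquad F=f_1+f_2 .$$

Let $H_g(\Sigma)$ be the expectation of $mm^\top+\operatorname{Diag}v$ when $\tau=0$, $\beta=0$ and $U\sim\mathcal N_p(0,\Gamma_g^\circ)$. By (3) and (4),

$$H_g=\Sigma\Gamma_g^{-1}\Gamma_g^\circ\Gamma_g^{-1}\Sigma+\operatorname{Diag}\Big(\frac1{\Omega_{jj}+\nu_{gj}}\Big)=\Sigma+\nabla_\Omega f_g . \tag{5}$$

**Proposition 1.** *Fix $\nu$ and let $\Sigma^\circ$ range over a compact set. The following hold uniformly in $\Sigma^\circ$ as $\tau\to0$.*

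1. *Up to an additive constant, $-4M$ converges smoothly to $F(\Sigma)+\sum_g\beta_g^\top\Gamma_g^{-1}\beta_g$. For fixed $\tau$, the derivatives of $M$ are continuous in $\Sigma^\circ$.*
2. *Let $K\subset\mathcal S^p_{++}$ be compact, with $\inf_{K^c}F\ge\min_KF+\varepsilon$ for some $\varepsilon>0$. For small $\tau$, $M$ attains its maximum, and all its maximizers lie in $\tilde K=\{|\beta_1|\le1,\ |\beta_2|\le1,\ \Sigma\in K\}$. For each such $\tau$ and each $\Sigma^\circ$, the same holds for $\bar L_n$ with probability tending to one.*
3. *For $\Sigma$ in a compact set and small $\tau$, $M(\cdot,\Sigma)$ has a unique maximizer $\beta(\Sigma)$. The ratio $\beta_{gj}(\Sigma)/\tau$ converges smoothly to $\frac12(1-H_g(\Sigma)_{jj})$.*

*Proof.* (1) Locally uniform convergence follows from (4) and Lemma 1(1)–(2). All derivatives are locally bounded by Lemma 1(3), so the convergence is smooth by the Arzelà–Ascoli theorem. For fixed $\tau$, the law of $Y$ is continuous in $\Sigma^\circ$ in total variation and its moments are bounded. This gives the continuity statement.

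(2) Let $\mathbb P$ be either the true or the empirical law, and let $\mathbb P_g$ be its conditional law given $g$. We take $\tau$ small and then, in the empirical case, $n$ large. By the law of large numbers, the bounds below then hold with probability tending to one.

The event $\{\min_j(1+\tau U_j)\ge1/2\}$ has $\mathbb P$-probability at least $1/2$, and $\mathbb P|U|^2$ is bounded. Lemma 1(4) thus gives $\mathbb PL_\tau\le c-\frac14\log(1+c^{-1}\operatorname{Tr}\Sigma)$. Since $\mathbb PL_\tau(0,\Sigma^\circ)$ is bounded below, we may restrict to $\Sigma\preceq\Lambda I$, with $\Lambda$ fixed and large enough to include $K$.

On this set $c^{-1}I\preceq\Gamma_g^{-1}\preceq N_g$. By (4) and Lemma 1(1)–(2), $-2\mathbb P_gL_\tau$ is uniformly as close as we wish to $f_g+\beta_g^\top\Gamma_g^{-1}\beta_g$ plus a constant, for $|\beta_g|\le1$. Its values on $|\beta_g|=1$ therefore exceed its value at $\beta_g=0$ by a fixed margin. Convexity extends this to $|\beta_g|\ge1$. Finally, $f_g\ge0$ and the group frequencies tend to $1/2$, so every $\Sigma\notin K$ loses by a fixed margin to a minimizer of $F$ on $K$.

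(3) By (P) and strict concavity, $\beta(\Sigma)$ exists, is unique and tends smoothly to zero. At this point $\mathbb E m=0$ in each group, by (3). So (2) gives $\mathbb E\chi'_\tau(u_j)=\mathbb EU_j=(e^{\tau^2/2}-1)/\tau$. Since $\chi_\tau'(x)=x+\tau\chi_\tau(x)$, this reads

$$\frac{\beta_j}{\tau}=\frac{e^{\tau^2/2}-1}{\tau^2}-\frac12\mathbb Ev_j-\mathbb E\chi_\tau(u_j).$$

By Lemma 1, the two expectations converge smoothly to their values at $\tau=0$. ∎

## 4 Construction of a Flat Maximum

Throughout this section, fix $k\ge1$, $p\ge k+2$ and $\rho^\star,\bar\rho\in(-1,1)$.

### 4.1 Choice of the parameters

Let $\delta>0$ be small. We specify $\nu$ through $\kappa_{gj}=\nu_{gj}/(1+\nu_{gj})$:

| | variable 1 | variable 2 | variable $j\ge3$ |
|---|---|---|---|
| group 1 | $1-\delta^4$ | $\delta^2$ | $c_j$ |
| group 2 | $\delta^4$ | $1-\delta^4$ | $1-\delta^4$ |

Here $c_j=1/(j+3)$ for $3\le j\le k+2$, and $c_j=1/2$ for $j>k+2$. The matrix $\Sigma^\circ$ has unit diagonal, entries

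$$\Sigma^\circ_{12}=\rho^\star,\qquad \Sigma^\circ_{1j}=\delta\alpha_j,\qquad\Sigma^\circ_{2j}=\delta\gamma_j\qquad(j\ge3),$$

and zeros elsewhere. For $j>k+2$ we take $\alpha_j=0$ and $\gamma_j\in\{0,1\}$.

We will show that the profile of $F/\delta^2$ in the correlation $t$ tends to

$$\varphi(t)=(t-\rho^\star)^2+\sum_{j\ge3}\frac{(\gamma_j-t\alpha_j)^2}{d_j(t)},\qquad d_j(t)=1+\frac{t^2}{c_j}+\frac{1-t^2}{1-c_j}. \tag{6}$$

We first choose the remaining $\alpha_j,\gamma_j$.

**Proposition 2.** *There are a closed ball $\mathcal E\subset\mathbb R^{2k-1}$ centred at $0$, a compact interval $I\subset(-1,1)$ with $\bar\rho$ in its interior, a number $\varepsilon_0>0$, and smooth functions $\alpha_j(\eta),\gamma_j(\eta)$, $3\le j\le k+2$, such that for all $\eta\in\mathcal E$:*

1. *$\varphi^{(i)}(\bar\rho)=\eta_i$ for $1\le i\le2k-1$;*
2. *$\varphi^{(2k)}>0$ on $I$;*
3. *$\varphi\ge\varphi(\bar\rho)+2\varepsilon_0$ on $[-1,1]\setminus I$.*

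*Proof.* For $j>k+2$ we have $d_j=3$, so these terms of (6) are constant. For the others, $d_j(t)$ is a positive multiple of $t^2+e_j$, where

$$e_j=\frac{c_j(2-c_j)}{1-2c_j}=\frac{2j+5}{(j+1)(j+3)} .$$

The $e_j$ are distinct and lie in $(0,1)$. Put $\Pi(t)=\prod_{j=3}^{k+2}(t^2+e_j)$ and

$$R_\eta(t)=(t-\bar\rho)^{2k}\big[(t+k\bar\rho-\rho^\star)^2+1\big]+\sum_{i=1}^{2k-1}\eta_i(t-\bar\rho)^i .$$

The two leading terms of $R_\eta$ are $t^{2k+2}-2\rho^\star t^{2k+1}$, and $\Pi$ is monic and even. Partial fractions therefore give

$$\frac{R_\eta(t)}{\Pi(t)}=(t-\rho^\star)^2+\text{const}+\sum_{j=3}^{k+2}\frac{A_j+A'_jt}{d_j(t)},$$

with real $A_j,A_j'$ that are affine in $\eta$. Define real numbers $\alpha_j,\gamma_j$ by

$$(\gamma_j-\mathrm i\sqrt{e_j}\,\alpha_j)^2=A_j+\mathrm i\sqrt{e_j}\,A_j' .$$

The right side is nonzero at $\eta=0$, because $R_0(\mathrm i\sqrt{e_j})\ne0$. So there is a smooth choice of square root near $\eta=0$.

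The polynomials $(\gamma_j-t\alpha_j)^2$ and $A_j+A_j't$ agree at both roots of $d_j$, so they differ by a constant multiple of $d_j$. Thus $\varphi=R_\eta/\Pi+\text{const}$.

The map $\eta\mapsto(\varphi^{(i)}(\bar\rho))_{1\le i\le 2k-1}$ is linear and triangular with nonzero diagonal. A linear change of $\eta$ makes it the identity. At $\eta=0$, $\varphi$ has its unique minimum at $\bar\rho$, and $\varphi^{(2k)}(\bar\rho)>0$. Items 2 and 3 follow by taking $I$ and then $\mathcal E$ small. ∎

### 4.2 Profile of the Gaussian criterion

We use coordinates $(t,\xi)$ on $\mathcal S^p_{++}$, defined by

$$t=\rho(\Sigma),\qquad \Sigma_{jl}=1_{j=l}+\delta\xi_{jl}\quad\text{for }\{j,l\}\ne\{1,2\}.$$

**Proposition 3.** *There is $R>0$ such that, with $K=\{t\in I,\ |\xi|\le R\}$, the following hold for small $\delta$, uniformly in $\eta\in\mathcal E$.*

1. *For each $t\in I$, $F(t,\cdot)$ has a unique minimizer on $|\xi|\le R$. It is interior and has positive definite Hessian. Denote by $\Sigma_\delta(t)$ the corresponding matrix.*
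2. *$F(\Sigma_\delta(t))/\delta^2$ converges smoothly to $\varphi(t)$ on $I$ as $\delta\to0$.*
3. *$\inf_{K^c}F\ge\min_KF+\varepsilon_0\delta^2$.*

*Proof.* **Expansion.** Diagonal rescaling gives $f_g=\operatorname{kl}(\tilde\Gamma_g^\circ,\tilde\Gamma_g)+\operatorname{pen}(P_g)$, where

$$(\tilde\Gamma_g)_{jl}=1_{j=l}+\sqrt{\kappa_{gj}\kappa_{gl}}\,(\Sigma-I)_{jl},\qquad (P_g)_{jl}=1_{j=l}+\sqrt{(1-\kappa_{gj})(1-\kappa_{gl})}\,(\Omega-I)_{jl},$$

and $\tilde\Gamma_g^\circ$ is $\tilde\Gamma_g$ at $\Sigma^\circ$. For $|t|<1$, these matrices are smooth in $(\delta,t,\xi,\eta)$ up to and including $\delta=0$. At $\delta=0$, $\tilde\Gamma_g=\tilde\Gamma_g^\circ=I$ and $P_g$ is diagonal. To second order, the first term is $\frac12\|\tilde\Gamma_g-\tilde\Gamma_g^\circ\|_F^2$ and the second is $\sum_{j<l}P_{jl}^2/(P_{jj}P_{ll})$.

The penalty of group 2 is $O(\delta^4)$, and so is the contribution of the first row to the penalty of group 1. For $j\neq l$, both at least 3,

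$$\Omega_{22}=\frac1{1-t^2}+O(\delta),\qquad \Omega_{2j}=-\delta\,\frac{\xi_{2j}-t\xi_{1j}}{1-t^2}+O(\delta^2),\qquad \Omega_{jl}=-\delta\xi_{jl}+O(\delta^2),$$

and $\Omega_{jj}=1+O(\delta)$. Hence $F/\delta^2$ extends smoothly to $\delta=0$, with value

$$F_0=(t-\rho^\star)^2+\sum_{j\ge3}\Big[c_j(\xi_{1j}-\alpha_j)^2+(\xi_{2j}-\gamma_j)^2+\frac{1-c_j}{1-t^2}(\xi_{2j}-t\xi_{1j})^2\Big]+Q. \tag{7}$$

Here $Q$ is a positive definite quadratic form in $\xi_{11}$, $\xi_{22}$ and $(\xi_{jl})_{j,l\ge3}$. The three terms in the bracket come from the kl of group 1, the kl of group 2 and the penalty of group 1, respectively.

The function $F_0$ is a strictly convex quadratic in $\xi$. Its minimum is $\varphi(t)$, attained where $Q=0$ and

$$\xi_{1j}(t)=\alpha_j+\frac{t(\gamma_j-t\alpha_j)}{c_jd_j(t)},\qquad \xi_{2j}(t)=\gamma_j-\frac{\gamma_j-t\alpha_j}{d_j(t)} . \tag{8}$$

Items 1 and 2 follow from (P), for any large $R$.

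**A priori bound.** Suppose $F\le c\delta^2$. The eigenvalue formula for kl gives $\tilde\Gamma_g=I+O(\delta)$ in both groups. Each coordinate $\delta\xi_{jl}$ appears in $\tilde\Gamma_1$ or $\tilde\Gamma_2$ with a coefficient bounded away from zero, so $\xi$ is bounded. Choose $R$ larger than this bound for $c=1+2\varepsilon_0+\max_{\mathcal E\times I}\varphi$.

**Correlations outside $I$.** Consider a sequence with $\delta\to0$ along which $F/\delta^2$ is bounded and $(t,\xi,\eta)$ converges. By Proposition 2(3), item 3 will follow if $\liminf F/\delta^2$ is at least $\varphi$ at the limit point. This is clear from (7) unless $|t|\to1$, which we now assume.

Let $P'$ and $N'$ be $\Omega+N_1$ and $N_1$ with the first row and column deleted. Fischer's inequality gives $\operatorname{pen}(P')\le\operatorname{pen}(\Omega+N_1)=O(\delta^2)$. So $P'$, rescaled to unit diagonal, is $I+O(\delta)$. Its inverse $V=P'^{-1}$ then satisfies $|V_{l2}|\le c\delta\sqrt{V_{22}V_{ll}}$ for $l\ge3$.

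Let $\Sigma'$ be the Schur complement of $\Sigma_{11}$ in $\Sigma$. Then $V=(\Sigma'^{-1}+N')^{-1}\preceq\Sigma'$, and $\Sigma'_{22}=\Sigma_{22}(1-t^2)\to0$. Thus $V_{l2}=o(\delta)$ for $l\ge3$. Since $\nu_{12}=O(\delta^2)$, the identity $\Sigma'=V+\Sigma'N'V$ gives $\Sigma'_{j2}=o(\delta)$ for $j\ge3$. On the other hand,

$$\Sigma'_{j2}=\delta\big(\xi_{2j}-t\xi_{1j}+o(1)\big).$$

So $\xi_{2j}=t\xi_{1j}$ in the limit. The expansion of the two kl terms remains valid at $|t|=1$, and these terms alone give

$$\liminf\frac F{\delta^2}\ge(t-\rho^\star)^2+\sum_{j\ge3}\min_x\big[c_j(x-\alpha_j)^2+(tx-\gamma_j)^2\big]=\varphi(t). \qquad ∎$$

The next lemma, proved in Appendix B, transfers the effect to the regression coefficients.

**Lemma 2.** *Suppose $k\ge2$, $p\ge k+3$ and $\bar\rho\ne0$. One can choose $\gamma_p\in\{0,1\}$ and shrink $\mathcal E$ so that, for small $\delta$ and all $\eta\in\mathcal E$, the function $t\mapsto(H_1-H_2)(\Sigma_\delta(t))_{11}$ has nonzero derivative at $\bar\rho$.*

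### 4.3 Return to the PLN model

**Proposition 4.** *Fix a small $\delta$, and then a small $\tau$. Define $\theta^\star$ by (1).*

1. *For every $\eta\in\mathcal E$, $M$ attains its maximum and all its maximizers lie in $\tilde K$. The same holds for $\bar L_n$ with probability tending to one.*
2. *For $\eta\in\mathcal E$ and $t\in I$, $M$ has a unique maximizer $\theta(t)$ on $\tilde K\cap\{\rho=t\}$. It is interior in the coordinates $(\beta,\xi)$, with negative definite Hessian in these coordinates.*
3. *The profile $\mu(t)=M(\theta(t))$ satisfies $\mu^{(2k)}<0$ on $I$. As $\eta$ ranges over $\mathcal E$, the vector $(\mu^{(i)}(\bar\rho))_{1\le i\le2k-1}$ takes every value in a neighbourhood of $0$.*
4. *In the setting of Lemma 2, $t\mapsto\Delta(\theta(t))$ has nonzero derivative at $\bar\rho$, for every $\eta\in\mathcal E$.*

*Proof.* Item 1 follows from Propositions 1(2) and 3(3). Item 2 follows from Propositions 1(1) and 3(1), with (P).

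By (P) and Proposition 3(2), the derivatives of orders $1$ to $2k$ of $-4\mu/\delta^2$ can be made as close as we wish to those of $\varphi$, uniformly on $\mathcal E\times I$. This gives $\mu^{(2k)}<0$.

Let $\eta_0$ be the radius of $\mathcal E$, and put $\mathcal J(\eta)=-4\delta^{-2}(\mu^{(i)}(\bar\rho))_{1\le i\le2k-1}$. This map is continuous, and we may assume $|\mathcal J(\eta)-\eta|\le\eta_0/2$. For $|\lambda|\le\eta_0/2$, the map $\eta\mapsto\lambda+\eta-\mathcal J(\eta)$ sends $\mathcal E$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal J(\eta)=\lambda$.

Finally, Proposition 1(3) and (P) show that $\tau^{-2}[\Delta(\theta(t))-\Delta(\theta^\star)]$ converges smoothly to $\frac12(H_1-H_2)(\Sigma_\delta(t))_{11}$ as $\tau\to0$. Lemma 2 gives item 4. ∎

## 5 Rates of Convergence and Coverage

### 5.1 Limit law

The middle matrix of the Sandwich is never degenerate, as we check in Appendix A.

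**Lemma 3.** *For all $\theta^\star$ and $\theta$, the matrix $\mathbb E[\nabla L\,\nabla L^\top]$ at $\theta$ is positive definite.*

Below, $W\sim\mathcal N(0,1)$, and $W^{1/r}$ is the real root for odd $r$.

**Theorem 1 (Prescribed limit and rate).** *Let $k\ge1$, $r=2k-1$, $p\ge k+2$ and $\rho^\star,\bar\rho\in(-1,1)$. There is a parameter $\theta^\star$ of the two-group model, with $\rho(\theta^\star)=\rho^\star$, for which the following hold.*

1. *$M$ has a unique maximizer $\bar\theta$, and $\rho(\bar\theta)=\bar\rho$. The estimator $\hat\theta$ exists with probability tending to one and converges to $\bar\theta$ in probability.*
2. *For some $\sigma>0$, $\ n^{1/(2r)}\big(\rho(\hat\theta)-\bar\rho\big)\xrightarrow{d}\sigma W^{1/r}$.*
3. *If $k\ge2$, the kernel of $C$ is spanned by a vector $\zeta$ with $\nabla\rho\cdot\zeta=1$, and*
$$n^{1/(2r)}(\hat\theta-\bar\theta)\xrightarrow{d}\sigma W^{1/r}\zeta .$$
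4. *If $k\ge2$, $p\ge k+3$ and $\bar\rho\ne0$, one can also require $\nabla\Delta\cdot\zeta\ne0$.*

*All mean counts can be taken larger than any given constant.*

*Proof.* By Proposition 4(3), choose $\eta$ so that $\mu^{(i)}(\bar\rho)=0$ for $1\le i\le r$. Since $\mu^{(2k)}<0$ on $I$, Taylor's formula shows that $\bar\rho$ is the unique maximizer of $\mu$. Hence $\bar\theta=\theta(\bar\rho)$ is the unique maximizer of $M$. For some $b>0$, as $t\to\bar\rho$,

$$\mu'(t)\sim-b(t-\bar\rho)^r,\qquad \mu''(t)\sim-rb(t-\bar\rho)^{r-1}. \tag{9}$$

By Lemma 1(3), every Sobolev norm of $\bar L_n-M$ on a small ball has second moment $O(1/n)$. Sobolev embedding then shows that $\bar L_n-M$ and each of its derivatives are $O_P(n^{-1/2})$, uniformly on compact sets. With Proposition 4(1), this proves item 1.

Write $\theta=(t,\omega)$ with $\omega=(\beta,\xi)$, and put $\zeta=\theta'(\bar\rho)$. Differentiating $\nabla_\omega M(\theta(t))=0$ shows that the $\omega$-components of $C\zeta$ vanish and that its $t$-component is $\mu''(\bar\rho)$.

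Near $\bar\theta$, the implicit function theorem solves $\nabla_\omega\bar L_n=0$ by a curve $\theta_n(t)$. With $\mu_n=\bar L_n\circ\theta_n$, both $\theta_n-\theta$ and $\mu_n-\mu$ are $O_P(n^{-1/2})$ in $C^2$ near $\bar\rho$. With probability tending to one, $\hat\theta=\theta_n(\hat t)$ and $\mu_n'(\hat t)=0$, where $\hat t=\rho(\hat\theta)$.

Since $\nabla_\omega\bar L_n$ vanishes on the curve, $\mu_n'(\bar\rho)=\zeta^\top\nabla\bar L_n(\theta_n(\bar\rho))$. Expand this around $\bar\theta$. The term $\zeta^\top C(\theta_n(\bar\rho)-\bar\theta)$ is zero, because $\theta_n(\bar\rho)-\bar\theta$ has no $t$-component. Therefore $\mu'_n(\bar\rho)=\zeta^\top\nabla\bar L_n(\bar\theta)+O_P(1/n)$, and

$$0=\mu'_n(\hat t)=\mu'(\hat t)+\zeta^\top\nabla\bar L_n(\bar\theta)+o_P(n^{-1/2}).$$

Put $s^2=\zeta^\top D\zeta$, which is positive by Lemma 3. The central limit theorem and (9) give

$$\sqrt n\,b\,(\hat t-\bar\rho)^r\xrightarrow{d}sW. \tag{10}$$

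This is item 2, with $\sigma=(s/b)^{1/r}$.

For $k\ge2$ we have $C\zeta=0$, and the kernel is one-dimensional because $C_{\omega\omega}\prec0$. Moreover $\hat\theta=\theta(\hat t)+O_P(n^{-1/2})$, which gives item 3. Item 4 is Proposition 4(4). The mean counts are at least $\nu_{gj}/\tau^2$, and $\tau$ may be arbitrarily small. ∎

**Remark.** Taking $k=p-2$ gives the rate $n^{-1/(4p-10)}$ in dimension $p\ge3$. We do not know the slowest possible rate in a given dimension, nor whether all orders can occur in one fixed dimension.

### 5.2 Coverage

**Theorem 2 (Sandwich intervals at a flat maximum).** *Consider the model of Theorem 1 with $k\ge2$. Let $\phi$ be a smooth real function of $\theta$ with $\nabla\phi(\bar\theta)\cdot\zeta\ne0$, for instance $\rho$, or $\Delta$ in case 4.*

1. *If $\widehat{\mathrm{se}}$ is the full Sandwich standard error of $\phi(\hat\theta)$, then*
$$\frac{\phi(\hat\theta)-\phi(\bar\theta)}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,r^2).$$
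2. *Any interval $I_n$ that contains $\phi(\hat\theta)$ and has length $O_P(n^{-1/2})$ satisfies $\sup_{x\in\mathbb R}\mathbb P(x\in I_n)\to0$. In case 4 of Theorem 1, this applies to the block-wise Sandwich interval for $\Delta$.*

*Proof.* At a critical point the Sandwich standard error does not depend on the coordinates, so we use $(t,\omega)$. Block inversion gives

$$\hat C^{-1}=\frac{\theta_n'(\hat t)\,\theta_n'(\hat t)^\top}{\mu_n''(\hat t)}+\begin{pmatrix}0&0\\0&\hat C_{\omega\omega}^{-1}\end{pmatrix}. \tag{11}$$

The second term is $O_P(1)$. By (10), $(\hat t-\bar\rho)^{r-1}$ is of exact order $n^{-(r-1)/(2r)}$ in probability, which dominates $n^{-1/2}$. So (9) gives

$$\mu_n''(\hat t)=-rb(\hat t-\bar\rho)^{r-1}(1+o_P(1)).$$

Since $\hat D\to D$, we obtain

$$\widehat{\mathrm{se}}=\frac{s\,|\nabla\phi\cdot\zeta|}{\sqrt n\,rb\,(\hat t-\bar\rho)^{r-1}}(1+o_P(1)).$$

The studentized error is therefore $\pm r\sqrt n\,b(\hat t-\bar\rho)^r/s+o_P(1)$, and (10) proves item 1.

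For item 2, $n^{1/(2r)}(\phi(\hat\theta)-\phi(\bar\theta))$ has a continuous limit law, so its distribution function converges uniformly. On this scale the length of $I_n$ tends to zero, which proves the first claim. Finally, $\hat C_{BB}\to C_{BB}\prec0$ by Lemma 1(3), so the block-wise interval has length $O_P(n^{-1/2})$. ∎

**Remark.** The nominal 95% full Sandwich interval has limiting coverage $\mathbb P(|W|\le1.96/r)$ for $\phi(\bar\theta)$. This is 48.6% for $k=2$ and 30.5% for $k=3$, and it tends to zero as $k$ grows. Taking $\bar\rho=\rho^\star$ makes these the coverages of the true correlation, which is then consistently estimated. Item 2 shows that no deterministic bias correction can repair the block-wise interval.

The block-wise approximation also fails where the normal limit of BCM is valid.

**Theorem 3 (Invertible Hessian).** *For every $p\ge5$ and $\varepsilon>0$, there is a parameter of the two-group model such that $M$ has a unique maximizer $\bar\theta$, the matrix $C$ is invertible, and*

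$$\sqrt n\big(\Delta(\hat\theta)-\Delta(\bar\theta)\big)\xrightarrow{d}\mathcal N(0,V),\qquad V>0,$$

*while $n$ times the block-wise Sandwich variance of $\Delta(\hat\theta)$ converges in probability to a number smaller than $\varepsilon V$.*

*Proof.* Apply Proposition 4 with $k=2$ and $\rho^\star=\bar\rho=1/2$, keeping $\delta$ and $\tau$ fixed. For small $\lambda>0$, choose $\eta$ so that $(\mu',\mu'',\mu''')(\bar\rho)=(0,-\lambda,0)$. As $\mu^{(4)}<0$ on $I$, the maximizer $\bar\theta=\theta(\bar\rho)$ is unique, and $C\prec0$. Consistency follows as in Theorem 1. A Taylor expansion of $\nabla\bar L_n$ then gives asymptotic normality with variance $C^{-1}DC^{-1}$.

The population version of (11) reads $C^{-1}=-\zeta\zeta^\top/\lambda+O(1)$, uniformly over the compact set $\mathcal E$. On this set, $\zeta^\top D\zeta$ and $|\nabla\Delta\cdot\zeta|$ are continuous and positive, by Lemma 3 and Proposition 4(4). Thus $V\ge c\lambda^{-2}$ for small $\lambda$. The block-wise limit $C_{BB}^{-1}D_{BB}C_{BB}^{-1}$ is continuous on $\mathcal E$, hence bounded. Let $\lambda\to0$. ∎

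**Remark.** By Lemma 3 and the central limit theorem, the score statistic $n\,\nabla\bar L_n^\top\hat D^{-1}\nabla\bar L_n$, with every factor evaluated at $\bar\theta$, is asymptotically $\chi^2$ whatever the rank of $C$. Inverting it, in the spirit of Stock and Wright (2000), gives a valid confidence region for $\bar\theta$. This does not remove the difference between $\bar\theta$ and $\theta^\star$.

## Appendix A. Bounds on the Profiled ELBO and Its Derivatives

*Proof of Lemma 1.* (1) With $Z\sim\mathcal N_p(0,\Sigma^\circ)$ the rescaled latent vector,

$$U_j=\frac{e^{\tau Z_j}-1}{\tau}+\frac{\tau}{\nu_j}\big(Y_j-\mathbb E[Y_j\mid Z]\big).$$

The $2q$-th central moment of a Poisson variable with mean $\lambda$ is at most $c_q(\lambda+\lambda^q)$, which bounds the moments of $U$. The first term tends to $Z_j$. Given $Z$, the second terms are independent and tend in law to $\mathcal N(0,1/\nu_j)$. The argument also applies along convergent sequences of $\Sigma^\circ$, which gives uniformity.

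(2) Let $|\beta|\le\Lambda$ and $\Sigma\preceq\Lambda I$. By (2), $v_j\le1/\Omega_{jj}\le\Sigma_{jj}\le\Lambda$. Since $\chi'_\tau$ is increasing,

$$\frac{|m|^2}{\Lambda}\le m^\top\Omega m\le\sum_j\nu_jm_j\big(U_j-\chi_\tau'(\beta_j+\tau v_j/2)\big).$$

Hence, for all $\tau\in[0,1]$,

$$|m|\le c(1+|U|). \tag{12}$$

The difference $J_\tau-J_0=\sum_j\nu_j[(\beta_j+m_j)^2/2-\chi_\tau(u_j)]$ does not involve $\Omega$, and it tends to zero uniformly for bounded $(\beta,m,v)$. By (12), $\sup|L_\tau-L_0|\to0$ locally uniformly in $U$. The maximizers converge too, because they are bounded and (2) has a unique solution at $\tau=0$.

It remains to dominate the supremum. Evaluating at the maximizer of $J_\tau$ and using $\chi_\tau\ge0$ gives $L_\tau-L_0\le c(1+|U|^2)$. Conversely, with $v^0_j=1/(\Omega_{jj}+\nu_j)$,

$$L_\tau\ge J_\tau(0,v^0)\ge J_0(0,v^0)-c\ge L_0-\tfrac12(U-\beta)^\top N(U-\beta)-c .$$

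Item 1 now gives convergence of the expectation.

(3) The Hessian of $J_\tau$ in $(m,v)$ is negative definite, so the maximizer is smooth. Put $z_j=a_j\,du_j$ and $w_j=a_jv_j=1-\Omega_{jj}v_j$. Differentiating (2) gives

$$dm=-\Sigma(z+d\Omega\,m),\qquad dv_j=-v_j^2(\tau z_j+d\Omega_{jj}).$$

Substitute these into $v_jz_j=w_j(d\beta_j+dm_j+\tau\,dv_j/2)$. With $q_j=v_j+\tau^2w_jv_j^2/2$,

$$\big[\operatorname{Diag}q+(\operatorname{Diag}w)\Sigma\big]z=(\operatorname{Diag}w)\Big(d\beta-\Sigma\,d\Omega\,m-\frac\tau2\big(v_j^2\,d\Omega_{jj}\big)_j\Big).$$

The matrix on the left has determinant

$$\sum_{S\subset\{1,\dots,p\}}|\Sigma_{SS}|\prod_{j\in S}w_j\prod_{j\notin S}q_j .$$

This is positive on the closed box $0\le v_j\le1/\Omega_{jj}$, since for each $j$ one of $q_j,w_j$ is positive.

So the first derivatives of $(m,v)$ are affine in $m$. Their coefficients are rational functions of $(\tau,\Omega,v)$ whose denominators do not vanish on that box. By induction, all derivatives of $(m,v)$ are polynomials in $m$ with coefficients of the same kind, and by (3) so are those of $L_\tau$. The bounds follow from (12) and the domination in part (2).

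For $\chi_\tau(u_j)$, note that $\chi_\tau$ and all its derivatives are bounded by $(1+x^2)(1+e^{\tau x})$, and that $e^{\tau u_j}=1+\tau U_j-\tau(\Omega m)_j/\nu_j$. Finally, taking $d\Omega=0$ gives

$$\nabla^2_\beta L_\tau=-\big(\Sigma+\operatorname{Diag}(q_j/w_j)\big)^{-1}\prec0 .$$

(4) Put $\hat\nu_j=\nu_j(1+\tau U_j)=\tau^2Y_j\ge0$. The first sum in $J_\tau$ equals

$$\sum_j\nu_j[U_ju_j-\chi_\tau(u_j)]-\tfrac12\sum_j\hat\nu_jv_j .$$

We have

$$\sup_x[U_jx-\chi_\tau(x)]=\tau^{-2}\big[(1+\tau U_j)\log(1+\tau U_j)-\tau U_j\big]\le U_j^2 .$$

Drop $-m^\top\Omega m/2$, maximize over $v$, and apply Hadamard's inequality:

$$L_\tau\le U^\top NU+\tfrac12\log|\Omega|-\tfrac12\sum_j\log(\Omega_{jj}+\hat\nu_j)\le U^\top NU-\tfrac12\log|I+\Sigma\operatorname{Diag}\hat\nu| .$$

The last determinant is at least $1+\sum_j\hat\nu_j\Sigma_{jj}$. ∎

*Proof of Lemma 3.* We use the original parameters of Section 2. Every pair $(g,y)$ has positive probability. A null direction $(\dot B,\dot\Omega)$ therefore satisfies

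$$\dot B_g^\top\Omega m+\tfrac12\operatorname{Tr}\big[\dot\Omega(\Sigma-mm^\top-\operatorname{Diag}v)\big]=0\quad\text{for all }(g,y). \tag{13}$$

Take $y_j=\lceil e^{Tx_j}\rceil$ with $x\in(0,\infty)^p$ and $T\to\infty$. Put $m'=m+B_g+v/2-\log y$. The first-order condition reads $(\Omega m)_j=y_j(1-e^{m'_j})$, so $m'^\top\Omega m\le0$. As $v$ is bounded, this gives $m=O(T)$. The same condition then gives $m'\to0$, so $m=Tx+O(1)$.

The terms of order $T^2$ in (13) give $x^\top\dot\Omega x=0$ on an open set, hence $\dot\Omega=0$. The terms of order $T$ then give $\dot B_g=0$. ∎

## Appendix B. Derivative of the Log-Fold Change

*Proof of Lemma 2.* We work on the curve $\Sigma_\delta(t)$. By the implicit function theorem, its coordinates $\xi$ are smooth in $(\delta,t,\eta)$ up to $\delta=0$. All expansions below may therefore be differentiated in $t$.

**The entry $\Sigma_{11}$.** Multiplying the first row and column of $\Sigma$ by $e^x$ preserves $t$, so the derivative of $F$ at $x=0$ vanishes. We compute the contribution of each term.

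- For the penalties, this scaling amounts to replacing $\nu_{g1}$ by $e^{2x}\nu_{g1}$. The derivative is $2\kappa_{g1}[1/(P_g)_{11}-(P_g^{-1})_{11}]$. It is $O(\delta^4)$, because the off-diagonal entries of the first row of $P_g$ are $O(\delta^2)$.
- For the kl of group 2, the gradient is $O(\delta)$ and $\tilde\Gamma_2$ varies at rate $O(\delta^2)$. The derivative is $O(\delta^3)$.
- For the kl of group 1, since $1/\nu_{11}=O(\delta^4)$, the derivative is $2[1-(\tilde\Gamma_1^{-1}\tilde\Gamma_1^\circ)_{11}]+O(\delta^4)$.

Hence $[\tilde\Gamma_1^{-1}(\tilde\Gamma_1-\tilde\Gamma_1^\circ)]_{11}=O(\delta^3)$. Write $\tilde\Gamma_1=I+\delta A$ and $\tilde\Gamma_1^\circ=I+\delta A^\circ$. Then

$$\Sigma_{11}-1=\delta^2[A(A-A^\circ)]_{11}+O(\delta^3)=\delta^2h(t)+O(\delta^3),$$

where, with $\xi_{1j}(t)$ given by (8),

$$h(t)=t(t-\rho^\star)+\sum_{j\ge3}c_j\,\xi_{1j}(t)\big(\xi_{1j}(t)-\alpha_j\big).$$

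**The contrast.** Substituting $\Sigma\Gamma_1^{-1}=I-N_1^{-1}\Gamma_1^{-1}$ in (5) gives $(H_1)_{11}=1+O(\delta^4)$. By (5) again, $H_1+H_2=2\Sigma+\nabla_\Omega F$.

On the curve, the derivatives of $F$ in $\xi$ vanish, so $\nabla_\Omega F=(\delta^2\varphi'(t)+O(\delta^3))\nabla_\Omega\rho$. Also $\partial\rho/\partial\Omega_{11}=-\frac12t(1-t^2)\Sigma_{11}$. Therefore

$$\frac{(H_1-H_2)_{11}}{2\delta^2}=-h(t)+\tfrac14t(1-t^2)\varphi'(t)+O(\delta). \tag{14}$$

At $\eta=0$ and for $k\ge2$, $\varphi'(\bar\rho)=\varphi''(\bar\rho)=0$. So the leading part of (14) has derivative $-h'(\bar\rho)$ at $\bar\rho$.

Since $p\ge k+3$, variable $p$ has $c_p=1/2$ and $\alpha_p=0$. It adds a constant to $\varphi$ and $2\gamma_p^2t^2/9$ to $h$. As $\bar\rho\ne0$, one of the choices $\gamma_p\in\{0,1\}$ gives $h'(\bar\rho)\ne0$. By continuity, the derivative of (14) at $\bar\rho$ remains nonzero on a smaller ball $\mathcal E$, for small $\delta$. ∎
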